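# COVARIANCE ORDERING FOR PAIR-UPDATE SAMPLERS OF GIBBS DISTRIBUTIONS AT ANY TEMPERATURE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Samplers for constrained distributions often update two of the $n$ coordinates at a time, at rates given by a weighted graph. We consider targets obtained from an exchangeable law by adding interactions that involve at most $k$ coordinates each and have total strength at most $\beta$ per coordinate. For these targets, the covariance ordering of the random walks on two graphs passes to the corresponding Metropolis swap samplers and pair Gibbs samplers, up to a factor depending only on $\beta$ and $k$. No mixing or high temperature condition is needed. For swap samplers of a nondegenerate target a converse holds, so the worst ratio of asymptotic variances is determined, up to such factors, by an $n\times n$ eigenvalue problem. For fixed $k$ and large $\beta$, the best factor is $\exp\{\Theta(\beta^2)\}$ in general and $\exp\{\Theta(\beta)\}$ for binary coordinates.

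*Key words and phrases:* Asymptotic variance, covariance ordering, Gibbs distribution, Kawasaki dynamics, MCMC, spectral gap.

## 1. Introduction

Markov chain Monte Carlo (MCMC) replaces expectations under a distribution $\pi$ by averages along a $\pi$-stationary chain. One run usually serves many functions, so a chain is preferred to another when its asymptotic variance is smaller for all of them. For reversible chains, Peskun (1973) and Tierney (1998) gave a sufficient condition that can be checked move by move. The covariance ordering of Mira and Geyer (1999) is necessary as well as sufficient, and Mira and Leisen (2009) established this in both discrete and continuous time; see also Neal and Rosenthal (2023). However, it is an inequality between operators on the whole state space, which in applications is far too large to inspect. Can the ordering be decided from the design of the samplers alone?

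We study this question for samplers that update two coordinates at a time. They are the standard choice when a constraint rules out single-coordinate moves, as with subsets of fixed size, permutations, points of a simplex, or spin systems with fixed magnetization. The design is the *scan*, the matrix $g$ of rates at which pairs are selected. Peskun's condition applies when every rate is increased, which is impossible at equal total rate. But a scan also defines a random walk on the $n$ coordinates, and two such walks are easy to compare in the covariance ordering.

Our main result, Theorem 1, is that this comparison passes to the samplers, up to a factor that does not depend on $n$ or on the scans. The target may be any exchangeable law modified by interactions of bounded order $k$ and bounded total strength $\beta$ per coordinate. The interactions need not be related to the scans, and $\beta$ may be large enough for both samplers to mix exponentially slowly. We also find how the factor grows with $\beta$. For fixed $k$, its logarithm has order $\beta$ for binary coordinates, but order $\beta^2$ in general.

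The closest earlier work concerns particle systems without such interactions. Diaconis and Saloff-Coste (1993) lifted path comparisons from random walks to exclusion processes. Caputo, Liggett and Richthammer (2010) proved that the interchange process has the same spectral gap as the walk. Alon and Kozma (2020) compared it with the complete graph process, at a cost governed by the mixing time of the walk. Hermon and Salez (2019) showed that comparisons of Dirichlet forms lift exactly to zero range processes, and asked for an analogue for exclusion and interchange; see also Hermon and Salez (2021), Alon (2026) and Hermon, Kozma and Salez (2026). Their question is the case $\beta=0$, which enters here as a step in the proof (Lemma 1).

Our subject is $\beta>0$, where swaps no longer preserve the target and the algebraic tools of those papers are unavailable. Here the usual method is comparison by paths, as in Lu and Yau (1993) and Spohn and Yau (1995). It gives the right order on lattices. On expanders it loses a power of $\log n$, as in Bauerschmidt, Bodineau and Dagallier (2023).

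Section 2 contains the definitions and the main theorem. Section 3 gives the proof and its consequences for eigenvalues and for the choice of a scan. Section 4 shows that the dependence on $\beta$ has the right order.

## 2. Ordering Pair-Update Samplers

Let $V=\{1,\dots,n\}$ with $n\ge2$, let $\mathcal X$ be a standard Borel space, and let $E=\mathcal X^V$. Elements of $V$ are called sites. For $\eta\in E$, let $\eta^{xy}$ be $\eta$ with coordinates $x$ and $y$ exchanged, and put $T_{xy}f(\eta)=f(\eta^{xy})$.

### 2.1. Targets, scans and samplers

**Definition 1.** A probability measure $\pi$ on $E$ is a *$(\beta,k)$-target* if

$$\pi(d\eta)=Z^{-1}w(\eta)\,\mu(d\eta),\qquad w=\exp\Big(\sum_{A\subset V,\ 1\le|A|\le k}\psi_A\Big),$$

where $\mu$ is an exchangeable probability measure, $\psi_A$ is a measurable function of $(\eta_x)_{x\in A}$ with $0\le\psi_A\le b_A$, and $\sum_{A\ni x}b_A\le\beta$ for every $x$. The target is *nondegenerate* if $\mu$ is not concentrated on constant configurations.

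Any bounded potential can be shifted to be nonnegative, and $b_A$ is then its oscillation. The law $\mu$ carries the constraint. For example, it may be uniform on subsets of a given size, on permutations or on a sphere, or it may be a symmetric Dirichlet law. Since $w(\eta^{xy})/w(\eta)\le e^{2\beta}$,

$$\|T_{xy}f\|\le e^{\beta}\|f\|\quad\text{in }L^2(\pi). \tag{2.1}$$

**Definition 2.** A *scan* is a nonzero symmetric matrix $g=(g_{xy})$ with nonnegative entries and zero diagonal. It is *connected* if its positive entries form a connected graph on $V$. We write

$$g_x=\sum_y g_{xy},\qquad q_g(\phi)=\sum_{x<y}g_{xy}\{\phi(x)-\phi(y)\}^2,\quad \phi\in\mathbb R^V.$$

**Definition 3.** The *Metropolis swap sampler* and the *pair Gibbs sampler* with scan $g$ are the continuous time chains with generators

$$M_gf=\sum_{x<y}g_{xy}\min\Big(1,\frac{T_{xy}w}{w}\Big)(T_{xy}f-f),\qquad B_gf=\sum_{x<y}g_{xy}(\Pi_{xy}f-f).$$

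Here $\Pi_{xy}$ is conditional expectation under $\pi$ given all coordinates other than $x$ and $y$.

Both are reversible with respect to $\pi$. For spin systems, $M_g$ is Kawasaki dynamics.

### 2.2. Covariance ordering up to a factor

Let $G$ be a bounded reversible generator, with Dirichlet form $\mathcal E_G(u)=-\langle u,Gu\rangle$. For centered $f\in L^2(\pi)$, the spectral theorem gives the stationary asymptotic variance as

$$v(f,G)=\lim_{t\to\infty}\frac1t\operatorname{Var}\int_0^tf(X_s)\,ds=2\sup_{u\in L^2(\pi)}\{2\langle f,u\rangle-\mathcal E_G(u)\}\in[0,\infty]. \tag{2.2}$$

If $I+G$ is a transition kernel, the corresponding discrete time variance is $v(f,G)-\|f\|^2$.

**Definition 4.** $R(G_1,G_2)$ is the infimum of those $r>0$ for which $v(f,G_1)\le r\,v(f,G_2)$ for all centered $f\in L^2(\pi)$.

The condition on $r$ is equivalent to $\mathcal E_{G_2}\le r\,\mathcal E_{G_1}$, which says that $rG_1$ dominates $G_2$ in the covariance ordering (Mira and Leisen (2009, Theorem 11)). One direction is immediate from (2.2). For the other, take $f=-G_2u$, so that $v(f,G_2)=2\mathcal E_{G_2}(u)$, and use $ru$ in the supremum for $v(f,G_1)$.

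**Definition 5.** For scans $g$ and $h$, with $g$ connected, $\kappa(g,h)$ is the least $\kappa$ such that $q_h\le\kappa\,q_g$.

Thus $\kappa(g,h)$ is the value of $R$ for the two random walks on $V$. It is the largest generalized eigenvalue of two $n\times n$ Laplacian matrices, and does not involve $\pi$. The ordering does not pass to the samplers exactly, even when $\beta=0$.

**Toy example.** Let $\pi$ be uniform on the binary vectors of length four with two ones. Let $g$ give rate one to the edges of the cycle $1,2,3,4$, and let $h$ give rate one to its two diagonals. Then $\kappa(g,h)=1$. For $f=(\eta_1-\eta_3)(\eta_2-\eta_4)$, the quantity $\|f-T_{xy}f\|^2$ equals $\|f\|^2$ on each edge and $4\|f\|^2$ on each diagonal. Hence $R(M_g,M_h)\ge2$.

The loss is nevertheless bounded.

**Theorem 1.** *There is a universal constant $c$ with the following property. Let $\pi$ be a $(\beta,k)$-target, and let $g,h$ be scans with $g$ connected. Then*

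$$R(M_g,M_h)\le C\,\kappa(g,h),\qquad R(B_g,B_h)\le C\,\kappa(g,h), \tag{2.3}$$

*where $C=\exp\{c(1+\beta)(1+\beta+\log k)\}$. If $\mathcal X$ has two points, one can take $C=\exp\{c(1+\beta+\log k)\}$. If $\pi$ is nondegenerate, then also*

$$R(M_g,M_h)\ge e^{-6\beta}\kappa(g,h). \tag{2.4}$$

## 3. From Scans to Samplers

The proof of Theorem 1 uses four lemmas. We first treat exchangeable coordinates. We then show that every target contains a random set of exchangeable coordinates, which a random walk finds quickly. Finally we bound the cost of crossing the remaining sites.

### 3.1. Exchangeable coordinates

Write $|\cdot|$ for the Euclidean norm of an array. We use the inequality of Araki and Yamagami (1981): for real matrices $N,N'$ of equal size,

$$\big|(NN^{\mathsf T})^{1/2}-(N'N'^{\mathsf T})^{1/2}\big|\le\sqrt2\,|N-N'|. \tag{3.1}$$

To recall the reason, symmetric matrices with orthonormal eigenpairs $(\lambda_i,u_i)$ and $(\lambda'_j,u'_j)$ are at squared distance $\sum_{i,j}(\lambda_i-\lambda_j')^2\langle u_i,u_j'\rangle^2$. Taking absolute values of the eigenvalues cannot increase this sum. Apply this fact to the symmetric block matrices with off-diagonal blocks $N,N^{\mathsf T}$ and $N',N'^{\mathsf T}$ and zero diagonal blocks.

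**Lemma 1.** *Let $U$ and $J$ be finite sets with $|U|\ge2$. Let $\Psi:J^U\to\mathbb R$, and put $d(x,y)=|\Psi-T_{xy}\Psi|$. If $g,h$ are nonnegative weights on the pairs of $U$ with $q_h\le q_g$, then*

$$\sum_{x<y}h_{xy}d(x,y)^2\le400\sum_{x<y}g_{xy}d(x,y)^2 .$$

**Proof.** For distinct $x,y,z$ we have $T_{xy}=T_{xz}T_{zy}T_{xz}$, and each factor is an isometry. Therefore

$$d(x,y)\le d(z,y)+2d(x,z), \tag{3.2}$$

which is also true if some of the points coincide.

Let $r(x)=\min_{y\ne x}d(x,y)$. In a minimum spanning tree for the lengths $d$, each $x$ has a neighbor $x'$ with $d(x,x')=r(x)$. Color the tree properly with two colors, with classes $U_0$ and $U_1$. Write $\{x,x'\}=\{x_0,x_1\}$, with $x_i\in U_i$.

For $x\in U_0$, arrange the values of $\Psi$ in a matrix $N_x$. Its rows are indexed by $J^{U_1}\times J$, the last entry being coordinate $x$. Its columns are indexed by the coordinates in $U_0\setminus\{x\}$. Put $F(x)=(N_xN_x^{\mathsf T})^{1/2}$. All these matrices act on the same space.

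For $x,y\in U_0$, replacing $\Psi$ by $T_{xy}\Psi$ turns $N_x$ into $N_y$, up to the order of the columns. By (3.1),

$$|F(x)-F(y)|\le\sqrt2\,d(x,y),\qquad x,y\in U_0. \tag{3.3}$$

For $z\in U_1$, let $P_z$ be the permutation matrix that exchanges coordinate $z$ with the last entry of the row index. For $x\in U_0$ we have $d(x,z)=|(I-P_z)N_x|=|(I-P_z)F(x)|$. Hence

$$d(y,z)\le d(x,z)+2|F(x)-F(y)|,\qquad x,y\in U_0,\ z\in U_1. \tag{3.4}$$

Now define $\Phi(x)=F(x_0)$ on all of $U$, and let $x\ne y$. By (3.2), $d(x_0,y_0)\le d(x,y)+2r(x)+2r(y)\le5d(x,y)$. So (3.3) gives

$$|\Phi(x)-\Phi(y)|\le5\sqrt2\,d(x,y).$$

In the other direction, (3.2) and (3.4) give

$$d(x,y)\le d(y_0,x_1)+2r(x)+2r(y)\le2|\Phi(x)-\Phi(y)|+3r(x)+2r(y).$$

Averaging with the same bound for $(y,x)$,

$$d(x,y)\le2|\Phi(x)-\Phi(y)|+\tfrac52\{r(x)+r(y)\}. \tag{3.5}$$

Let $W=\sum_{x<y}g_{xy}d(x,y)^2$. Applying $q_h\le q_g$ to each entry of $\Phi$ gives $\sum_{x<y}h_{xy}|\Phi(x)-\Phi(y)|^2\le50W$. Applying it to the indicator of $x$ gives $h_x\le g_x$, and so

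$$\sum_{x<y}h_{xy}\{r(x)+r(y)\}^2\le2\sum_xg_x\,r(x)^2\le4W.$$

Minkowski's inequality in (3.5) completes the proof, since $2\sqrt{50}+5<20$. ∎

### 3.2. Free sites

We use auxiliary variables of the type introduced by Edwards and Sokal (1988). Draw $\eta$ from $\pi$. Given $\eta$, declare each set $A$ *active*, independently, with probability $1-e^{-\psi_A(\eta)}$. Call a site *free* if it lies in no active set, and let $\mathcal U$ be the set of free sites. For the Potts model these are the isolated vertices used by Blanca, Caputo, Sinclair and Vigoda (2019). Put

$$\pi_U(d\eta)=\Pr(d\eta,\ \mathcal U=U),\qquad \alpha=e^{-\beta}/k.$$

**Lemma 2.** *The measure $\pi_U$ is invariant under permutations of the coordinates in $U$. Moreover, for all $\eta$, all $x,y\in V$ and all $S\subset V$,*

$$\Pr(x,y\in\mathcal U\mid\eta)\ge e^{-2\beta},\qquad \Pr(S\cap\mathcal U=\emptyset\mid\eta)\le e^{-\alpha|S|}. \tag{3.6}$$

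**Proof.** The joint law of $\eta$ and the active family $\mathcal A$ is $Z^{-1}\prod_{A\in\mathcal A}(e^{\psi_A(\eta)}-1)\,\mu(d\eta)$. If $\mathcal U=U$, the product does not involve the coordinates in $U$. As $\mu$ is exchangeable, the first claim follows.

The sets containing $x$ or $y$ are all inactive with conditional probability at least $e^{-2\beta}$. This is the first bound in (3.6).

For the second, fix $\eta$ and proceed in rounds. Choose a site of $S$ that is not covered by the active sets found so far. Examine the unexamined sets containing it, one at a time, stopping at the first active one. Whatever happened earlier, with probability at least $e^{-\beta}$ none is active, and the site is free. Otherwise at most $k$ further sites become covered. Covering $S$ requires at least $|S|/k$ rounds of the second kind, so it has probability at most $(1-e^{-\beta})^{|S|/k}\le e^{-\alpha|S|}$. ∎

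### 3.3. Crossing the other sites

Fix $f\in L^2(\pi)$, and put

$$\Delta_{xy}=(T_{xy}f-f)^2,\qquad D(x,y)=\int\Delta_{xy}\,d\pi,\qquad D_g=\sum_{x<y}g_{xy}D(x,y).$$

The binary case of the next lemma is the classical moving particle argument; compare Spohn and Yau (1995).

**Lemma 3.** *For distinct sites $z_0,\dots,z_m$,*

$$D(z_0,z_m)\le Km^s\sum_{i=1}^mD(z_{i-1},z_i), \tag{3.7}$$

*with $K=9e^{4\beta}$ and $s=\log_2K$. If $\mathcal X$ has two points, one can take $K=81e^{4\beta}$ and $s=5$.*

**Proof.** Telescoping $T_{xy}=T_{xz}T_{zy}T_{xz}$ and using (2.1) gives

$$D(x,y)^{1/2}\le3e^{2\beta}\max\{D(x,z),D(z,y)\}^{1/2}. \tag{3.8}$$

Bisecting the path to depth $\lceil\log_2m\rceil$ proves the first claim.

In the binary case, suppose $\eta_{z_0}\ne\eta_{z_m}$, and call the value $\eta_{z_0}$ a particle. Let $0=i_1<\dots<i_l<m$ be the positions of the particles along the path, and put $i_{l+1}=m$. For $j=l,\dots,1$, move the particle at $i_j$ to $i_{j+1}$ by adjacent swaps. This produces $\eta^{z_0z_m}$ and uses each edge once.

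Every intermediate configuration $\eta'$ is a rearrangement of $\eta$ that differs from it at no more than four sites of the path. Thus $\pi(\eta)\le e^{4\beta}\pi(\eta')$, and a given $\eta'$ arises from at most $(m+2)^4$ configurations $\eta$. The Cauchy–Schwarz inequality now gives (3.7) with the factor $m(m+2)^4e^{4\beta}\le81e^{4\beta}m^5$. ∎

We next recall the electrical reduction of a connected scan $g$ to a set $U$. Such reductions also underlie the work of Caputo, Liggett and Richthammer (2010) and the jump-over process of Hermon, Kozma and Salez (2026). Give a path $\omega=(z_0,\dots,z_m)$ with $m\ge1$, repetitions allowed, the weight

$$W(\omega)=\prod_{i=1}^mg_{z_{i-1}z_i}\Big/\prod_{i=1}^{m-1}g_{z_i}.$$

Call $\omega$ a *$U$-excursion* if $z_0,z_m\in U$ and $z_1,\dots,z_{m-1}\notin U$. Let $g^U_{ab}$ be the total weight of the $U$-excursions from $a$ to $b$. It is symmetric in $a$ and $b$.

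**Lemma 4.** *Let $g$ be connected and $U$ nonempty.*

*(i) If $q_h\le q_g$, then for every $\phi:U\to\mathbb R$,*

$$\sum_{a<b\in U}h_{ab}\{\phi(a)-\phi(b)\}^2\le\sum_{a<b\in U}g^U_{ab}\{\phi(a)-\phi(b)\}^2.$$

*(ii) If $n_{xy}(\omega)$ counts the steps of $\omega$ from $x$ to $y$, then the sum of $W(\omega)n_{xy}(\omega)$ over all $U$-excursions is $g_{xy}$.*

**Proof.** Consider the chain with transition probabilities $g_{xy}/g_x$. It hits $U$ almost surely, and $W(\omega)/g_{z_0}$ is the probability that it follows $\omega$ from $z_0$.

(i) Let $\tilde\phi(z)$ be the expected value of $\phi$ at the first visit to $U$, starting from $z$. The sum $\sum_yg_{zy}\{\tilde\phi(z)-\tilde\phi(y)\}$ vanishes for $z\notin U$. For $z\in U$ it equals $\sum_{b\in U}g^U_{zb}\{\phi(z)-\phi(b)\}$. Multiplying by $\tilde\phi(z)$ and summing shows that the right side in (i) is $q_g(\tilde\phi)$. The left side is at most $q_h(\tilde\phi)$.

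(ii) Cut an excursion at a marked step from $x$ to $y$, and reverse the first piece. This is a bijection onto pairs of paths, from $x$ and from $y$, each stopped at its first visit to $U$. The weight $W(\omega)$ is $g_{xy}$ times the product of their probabilities, and these products sum to one. ∎

**Proof of Theorem 1.** By rescaling $h$, we may assume $\kappa(g,h)=1$.

*Step 1: comparison on the free sites.* Fix $U$ with $|U|\ge2$, and fix $\eta$. For a bijection $\sigma$ of $U$, let $\eta\circ\sigma$ be the corresponding rearrangement of the coordinates in $U$. Define $\Psi$ on $U^U$ by $\Psi(\sigma)=f(\eta\circ\sigma)$ for bijections, and by zero otherwise. The distances in Lemma 1 are then given by $d(x,y)^2=\sum_\sigma\Delta_{xy}(\eta\circ\sigma)$.

By Lemma 4(i), Lemma 1 applies to the weights $g^U$ and $h$ on $U$. Integrate its conclusion with respect to $\pi_U$. By the invariance in Lemma 2,

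$$\sum_{a<b\in U}h_{ab}\int\Delta_{ab}\,d\pi_U\le400\sum_{a<b\in U}g^U_{ab}\int\Delta_{ab}\,d\pi_U .$$

Summing over $U$ and using the first bound in (3.6),

$$e^{-2\beta}D_h\le400\,H,\qquad H=\mathbb E\sum_{a<b\in\mathcal U}g^{\mathcal U}_{ab}\,\Delta_{ab}(\eta). \tag{3.9}$$

*Step 2: the bound on $H$.* Let $\Omega$ be the set of paths whose endpoints $a(\omega),b(\omega)$ are distinct and are not visited in between. Let $\ell(\omega)$ be the number of distinct interior sites. Expanding $g^{\mathcal U}$ in excursions and using the second bound in (3.6),

$$H\le\frac12\sum_{\omega\in\Omega}W(\omega)e^{-\alpha\ell(\omega)}D(a(\omega),b(\omega)).$$

Erasing the loops of $\omega$ leaves a path with at most $\ell(\omega)+1$ steps, all of which are steps of $\omega$. Also,

$$(\ell+1)^se^{-\alpha\ell/2}\le e^{\alpha/2}\{2s/(e\alpha)\}^s\le(2s/\alpha)^s .$$

Lemma 3 therefore gives

$$H\le\frac K2\Big(\frac{2s}{\alpha}\Big)^s\sum_{x\ne y}D(x,y)\sum_{\omega\in\Omega}W(\omega)e^{-\alpha\ell(\omega)/2}n_{xy}(\omega). \tag{3.10}$$

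To bound the inner sum, let $U'$ contain each site independently with probability $p=1-e^{-\alpha/2}\ge\alpha/4$. A path $\omega\in\Omega$ is a $U'$-excursion with probability $p^2e^{-\alpha\ell(\omega)/2}$. Averaging Lemma 4(ii) over $U'$ shows that the inner sum is at most $g_{xy}/p^2$; an empty $U'$ has no excursions. From (3.9) and (3.10),

$$D_h\le C_1D_g,\qquad C_1=6400\,e^{2\beta}K\alpha^{-2}(2s/\alpha)^s. \tag{3.11}$$

Here $\log(1/\alpha)=\beta+\log k$. We have $s\le4+6\beta$ in general, and $s=5$ in the binary case. So $C_1$ obeys the bounds stated for $C$.

*Step 3: the two samplers.* Acceptance probabilities lie in $[e^{-2\beta},1]$, so for every scan

$$\tfrac12e^{-2\beta}D_g\le\mathcal E_{M_g}(f)\le\tfrac12D_g. \tag{3.12}$$

Hence $R(M_g,M_h)\le e^{2\beta}C_1$.

For the Gibbs sampler put $\delta(x,y)=\|f-\Pi_{xy}f\|$, so that $\mathcal E_{B_g}(f)=\sum_{x<y}g_{xy}\delta(x,y)^2$. Since $T_{xy}$ fixes $\Pi_{xy}f$, (2.1) gives $D(x,y)^{1/2}\le2e^\beta\delta(x,y)$.

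Let $x^*\ne x$ minimize $\delta(x,\cdot)$. For $y\ne x,x^*$, the function $T_{yx^*}\Pi_{xx^*}f$ does not depend on $\eta_x$ or $\eta_y$. Its distance from $f$ is therefore at least $\delta(x,y)$. By (2.1) and (3.8),

$$\delta(x,y)\le D(y,x^*)^{1/2}+e^\beta\delta(x,x^*)\le3e^{2\beta}D(x,y)^{1/2}+7e^{3\beta}\delta(x,x^*).$$

The final bound is also true for $y=x^*$. Square it and sum against $h$. We have $D_h\le4e^{2\beta}C_1\mathcal E_{B_g}(f)$, and $h_x\le g_x$ gives $\sum_xh_x\delta(x,x^*)^2\le2\mathcal E_{B_g}(f)$. Thus

$$\mathcal E_{B_h}(f)\le(72C_1+196)\,e^{6\beta}\,\mathcal E_{B_g}(f).$$

This proves (2.3).

*Step 4: the converse.* Choose a measurable $Y\subset\mathcal X$ with $\mu(\eta_1\in Y,\eta_2\notin Y)>0$. Let $p_{xy}$ be the $\pi$-probability that exactly one of $\eta_x,\eta_y$ lies in $Y$. Any pair of sites is carried to any other by at most two transpositions, so $0<\max p_{xy}\le e^{4\beta}\min p_{xy}$. For

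$$f(\eta)=\sum_x\phi(x)1_Y(\eta_x) \tag{3.13}$$

we have $D(x,y)=p_{xy}\{\phi(x)-\phi(y)\}^2$. Take a nonconstant $\phi$ with $q_h(\phi)=q_g(\phi)$. Then (3.12) gives (2.4). ∎

### 3.4. Orderings and eigenvalues

Let $\gamma(G)=\inf\mathcal E_G(f)/\operatorname{Var}_\pi(f)$ be the spectral gap. Let $u$ be the uniform scan, $u_{xy}=1/n$. Then $\lambda(g)=1/\kappa(g,u)$ is the spectral gap of the walk with rates $g$.

**Theorem 2.** *Let $\pi$ be a nondegenerate $(\beta,k)$-target, let $g$ be connected, and let $C$ be as in Theorem 1.*

*(i) If $E$ is finite, then for every scan $h$ and every $j$, the $j$th eigenvalue of $-M_h$ on $L^2(\pi)$ is at most $C\kappa(g,h)$ times that of $-M_g$.*

*(ii) We have $C^{-1}\lambda(g)\,\gamma(M_u)\le\gamma(M_g)\le e^{6\beta}\lambda(g)$.*

*Part (i) and the lower bound in (ii) also hold for pair Gibbs samplers. The lower bound also holds with $\gamma$ replaced by the logarithmic Sobolev constant.*

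**Proof.** Everything except the upper bound in (ii) follows from the comparison of Dirichlet forms, using the min-max principle for (i).

For the upper bound, take $f$ as in (3.13), with $\phi$ nonconstant and $q_g(\phi)=\lambda(g)q_u(\phi)$. Under a uniform rearrangement of the coordinates in $U$, the variance of $f$ equals the mean of $(2|U|)^{-1}\sum_{x<y\in U}\Delta_{xy}$. This is the variance formula for sampling without replacement. By Lemma 2,

$$\operatorname{Var}_\pi(f)\ge\frac{e^{-2\beta}}{2n}\sum_{x<y}D(x,y)\ge\tfrac12e^{-2\beta}q_u(\phi)\min p_{xy}.$$

On the other hand, $\mathcal E_{M_g}(f)\le\frac12q_g(\phi)\max p_{xy}$. ∎

We give three applications.

**The best scan.** Given a connected scan $g$, put $\hat g_{xy}=g_xg_y/\sum_zg_z$ for $x\neq y$. This amounts to choosing the two sites independently, and it does not raise the rate at any site. Since $q_{\hat g}(\phi)=\min_t\sum_xg_x\{\phi(x)-t\}^2$, we have $\kappa(\hat g,g)\le2$. So, for every $(\beta,k)$-target and every function, the asymptotic variance under $\hat g$ is at most $2C$ times that under $g$.

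In the other direction, $1/\kappa(g,\hat g)$ is the spectral gap of the chain with transition probabilities $g_{xy}/g_x$. For swap samplers of nondegenerate targets, with $\beta$ and $k$ fixed, $g$ is therefore within a bounded factor of $\hat g$ exactly when this gap is bounded away from zero.

**Ising models on expanders.** Consider an Ising model with bounded couplings and fields on a $d$-regular graph, conditioned on its magnetization. Let $g_{xy}=1/d$ on the edges, and suppose $\lambda(g)\ge\lambda_0>0$. Then

$$C^{-1}\lambda_0\,\mathcal E_{M_u}\le\mathcal E_{M_g}\le2C\,\mathcal E_{M_u}.$$

At every fixed positive temperature, nearest-neighbor and global Kawasaki dynamics thus have the same asymptotic variances, eigenvalues and logarithmic Sobolev constant, up to factors independent of $n$.

**Conditional Bernoulli sampling.** Let $\pi(S)\propto\prod_{x\in S}\theta_x$ on the subsets of size $m$, where $1\le m\le n/2$ and $e^{-\beta}\le\theta_x\le e^\beta$. This is a $(\beta,1)$-target. Consider the chain that deletes a uniformly chosen element and adds one with probability proportional to $\pi$ of the resulting set. Its gap is at least $1/m$ for every strongly log-concave law on $m$-subsets, and in particular for this one (Anari, Liu, Oveis Gharan and Vinzant (2019)).

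Its off-diagonal probabilities are at most $2e^{2\beta}/(mn)$, while $M_u$ makes the same moves at rate at least $e^{-2\beta}/n$. So $\gamma(M_u)\ge e^{-4\beta}/2$, and for every connected scan

$$(2Ce^{4\beta})^{-1}\lambda(g)\le\gamma(M_g)\le e^{6\beta}\lambda(g).$$

Up to constants, the spectral gap identity for exclusion processes therefore survives bounded site disorder on every graph.

## 4. Dependence on the Temperature

An energy barrier of height proportional to $\beta$ would suggest a factor $e^{O(\beta)}$ in Theorem 1. In general that is too small.

**Theorem 3.** *For every $\beta\ge4$ there are a $(\beta,1)$-target on permutations and scans with $\kappa(g,h)=1$ such that*

$$R(M_g,M_h)\ge\exp(\beta^2/8-3\beta).$$

*For every $\beta\ge0$ there are a binary $(\beta,1)$-target and scans with $\kappa(g,h)=1$ such that $R(M_g,M_h)=e^\beta$. In both examples $R(B_g,B_h)\ge R(M_g,M_h)/2$.*

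For a permutation $\eta$ of $V$, regard $\eta_x$ as the label at position $x$, and let $S(\eta)=\{x:\eta_x\ne x\}$. If label $a$ is not at position $a$, then both $a$ and its position belong to $S(\eta)$. Define the *displacement* between two permutations as the largest distance between the two positions of a label. The following lemma adapts the multiscale argument that Bravyi and Haah (2011) used for energy barriers of quantum codes.

**Lemma 5.** *Let $p\ge1$. Suppose that consecutive terms of $\eta^{(0)},\dots,\eta^{(T)}$ differ by a swap of adjacent positions, and that $|S(\eta^{(t)})|\le p$ for all $t$. Then the displacement between $\eta^{(0)}$ and $\eta^{(T)}$ is at most $4^p$.*

**Proof.** Call $\eta$ *$j$-sparse* if no two points of $S(\eta)$ are at a distance in $(4^j,2\cdot4^j]$.

We first show that each $\eta^{(t)}$ is $j$-sparse for some $0\le j<p$. Let $m_j$ be the largest size of a subset of $S(\eta)$ whose pairwise distances exceed $4^j$. Suppose that $x,y\in S(\eta)$ violate $j$-sparsity. In a subset attaining $m_{j+1}$, at most one point lies within $4^j$ of $\{x,y\}$. Removing that point, if any, and adding $x,y$ shows that $m_j\ge m_{j+1}+1$. Failure for every $j<p$ would therefore give $|S(\eta)|\ge p+1$.

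Let $\mathcal T_j$ consist of $0$, $T$, and the times at which the permutation is not $i$-sparse for any $i<j$. Then $\mathcal T_0$ contains all times, and $\mathcal T_p=\{0,T\}$. We prove by induction that the displacement between consecutive times of $\mathcal T_j$ is at most $4^j$. This is clear for $j=0$.

Assume it for $j$, and put $\xi=4^j$. The times of $\mathcal T_j$ lying strictly between two consecutive times of $\mathcal T_{j+1}$ form a run of $j$-sparse permutations, with displacement at most $\xi$ per step. It suffices to show that the displacement across the whole run is at most $2\xi$, since entering and leaving the run add at most $2\xi$.

During the run, call a label $a$ *near* if its position is within $\xi$ of $a$, and *far* otherwise. By sparsity, a far label is more than $2\xi$ from $a$, so no label changes type. Any two positions of a near label are within $2\xi$ of each other.

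Let $a$ be far, with position $x$ at the start of the run. By sparsity, being within distance $\xi$ is an equivalence relation on $S(\eta)$. Let $X$ be the class of $x$ at that time. If all labels in $X$ were near, their positions would lie in $X$ and would fill it. This is impossible, because position $x$ holds a far label. So some far label $b$ satisfies $|b-x|\le\xi$.

Throughout the run, the site $b$ and the position of $a$ both belong to $S(\eta)$. Their distance is initially at most $\xi$, changes by at most $\xi$ per step, and avoids $(\xi,2\xi]$. It therefore stays at most $\xi$, and any two positions of $a$ are within $2\xi$ of each other. ∎

**Proof of Theorem 3.** Let $p=\lfloor\beta/4\rfloor$ and $n=4^p+2$, so that $n\le e^{2p}$. Take $\mu$ uniform on permutations and $\psi_{\{x\}}=\beta1\{\eta_x=x\}$. Then $\pi(\eta)=\pi_0e^{-\beta|S(\eta)|}$, where $\pi_0$ is the mass of the identity. Let $g$ give rate one to each pair $\{x,x+1\}$, and let $h$ give rate $1/(n-1)$ to the pair $\{1,n\}$ only. By Cauchy–Schwarz, with equality for linear functions, $\kappa(g,h)=1$.

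Let $f$ be the indicator of the permutations that can be reached from the identity by adjacent swaps while keeping $|S|\le p$. There are at most $n^p$ of them, and an adjacent swap that leaves this set produces $|S|\ge p+1$. By Lemma 5, the transposition of $1$ and $n$ is not in the set. Hence

$$\mathcal E_{M_g}(f)\le n^{p+1}\pi_0e^{-\beta(p+1)},\qquad\mathcal E_{M_h}(f)\ge n^{-1}\pi_0e^{-2\beta}.$$

It follows that $\log R(M_g,M_h)\ge\beta(p-1)-2p(p+2)\ge\beta^2/8-3\beta$.

For the binary example, use the same scans with $n=3$ and a single particle, and let $\psi_{\{2\}}=\beta1\{\eta_2=0\}$ be the only interaction. The position of the particle has law proportional to $(1,e^{-\beta},1)$. Up to a common factor, the two Dirichlet forms are $e^{-\beta}q_g$ and $q_h$. So $R(M_g,M_h)=e^\beta$.

In both examples a Gibbs update chooses between $\eta$ and $\eta^{xy}$. Its probability of moving is between one half and one times the Metropolis probability, which gives the last claim. ∎

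The exponent $\beta^2$ arises from a barrier that grows logarithmically with distance, as in the East model (Aldous and Diaconis (2002)). With $\beta$ fixed, the barrier in Lemma 5 diverges as $n\to\infty$, yet Theorem 1 shows that the loss of efficiency stays bounded.

Our proof uses the bound on the order of the interactions in (3.6). We do not know whether a bound on the ratios $w(\eta^{xy})/w(\eta)$ alone would suffice.
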